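# From $\kappa$ to $\kappa^{1/4}$: The Optimal Bytes-to-Loss of Two-Sided Low-Rank Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided low-rank methods synchronize an $r\times r$ core in place of an $m\times n$ gradient. This makes most steps cheap, but it does not tell us how many bytes a whole run needs. We determine that number for smooth convex training with a rank-$r$ solution. Curvature is measured by a left and a right factor, as in Kronecker-factored optimizers. Each factor is an average of matrices held by different workers. Let $\kappa_L,\kappa_R$ be their condition numbers, and let $\chi=LR^2/\varepsilon$ be the inverse relative accuracy. In polynomially large dimension, the optimal total communication is
$$
\widetilde\Theta\big(r\chi\,(m\sqrt{\kappa_L}+n\sqrt{\kappa_R})\big)\ \text{bits}.
$$
The two condition numbers multiply in the overall condition number $\kappa=\kappa_L\kappa_R$, but their communication costs add. For balanced factors the cost grows as $\kappa^{1/4}$, whereas without the two-sided structure it grows as $\kappa$. Core synchronization with a whitened refresh attains the bound and has no error floor. The matching lower bound holds for all randomized interactive protocols, with unlimited rounds and local computation. Its main ingredient is a direct-sum theorem for linear systems that share one matrix.

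## 1 Introduction

Data-parallel training is often limited by the bandwidth available for gradient synchronization. Low-rank methods reduce this traffic by projecting each matrix gradient before it is sent. PowerSGD [2] and GaLore-type methods [3, 4] synchronize thin factors. TSR, proposed by Dang et al. [1], projects on both sides, synchronizes the core $U^\top GV$, and refreshes the bases occasionally.

Dang et al. evaluate their method by *bytes-to-loss*, the cumulative communication needed to reach a target loss. Their stationarity theorem contains an uncontrolled subspace error and does not bound this quantity. Two questions remain. How much can a two-sided method save over a whole run? Could an entirely different protocol save more?

Rank is unchanged when a matrix is multiplied by invertible matrices on the left and right. A low-rank problem should therefore be measured in a geometry with one curvature factor on each side. In distributed training, no worker knows these factors, because they depend on all of the data. We answer both questions in this setting, counting the cost of accessing the factors.

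**Table 1.** Optimal communication, up to logarithms, for $m=n$, $\kappa_L=\kappa_R=\sqrt\kappa$ and constant $\chi$. Section 4.2 defines the three problem classes.

| Curvature structure | Total bits |
|---|---|
| None | $rn\,\kappa$ |
| One-sided | $rn\,\kappa^{3/4}$ |
| Two-sided | $rn\,\kappa^{1/4}$ |

Our contributions are as follows.

- **A lower bound for all protocols.** We prove that $\widetilde\Omega(r\chi(m\sqrt{\kappa_L}+n\sqrt{\kappa_R}))$ bits are necessary. Messages may be arbitrary functions of the local data. This is the main result.
- **A direct-sum theorem with a shared matrix.** Solving one distributed $n\times n$ linear system of condition number $\kappa$ for $r$ right-hand sides requires $\Omega(rn\sqrt\kappa/\log n)$ bits in high dimension, even at constant accuracy.
- **A matching two-sided algorithm.** TSR with a whitened refresh, a normalized core and weight decay attains the lower bound. It needs no assumption on the rank of the gradients and no error-feedback buffer.

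## 2 Related Work

**Low-rank communication and two-sided curvature.** Kronecker-factored curvature underlies K-FAC [5] and Shampoo [6]. Almansoori et al. [7] combine such preconditioning with subspace iteration for low-rank adaptation. Treating the two sides separately is classical for linear matrix equations [8]. Our algorithm joins that idea with the Frank–Wolfe method [9] and randomized subspace iteration [10]. Bellet et al. [11] study the communication of distributed Frank–Wolfe, and Acharya et al. [12] give sublinear communication for Schatten-norm-bounded learning. The ingredients of our upper bound are thus known. The new point is that their combination is optimal.

**Communication lower bounds.** The unconditional bounds of Tsitsiklis and Luo [13] and of Alistarh and Korhonen [14] do not grow polynomially with the condition number. The latter paper leaves this dependence open. Bounds for high-precision linear algebra [15, 16] are stated in terms of input bit length. Bounds with a factor $\sqrt\kappa$ are known under span or zero-respecting restrictions [17, 18], and for matrix–vector queries [19, 20]. The closest analogue of our direct-sum theorem is the rank-$r$ query bound of Simchowitz, El Alaoui and Recht [19]. None of these restricted bounds covers arbitrary messages.

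**Proof techniques.** Random real subspaces were used in communication lower bounds by Klartag and Regev [21] and by Dagan, Kur and Shamir [22]. Tracking the overlap with a hidden vector follows [19]. Our use of high moments is in the spirit of Raz [23]. The table construction that yields the factor $\chi$ adapts lopsided set disjointness [24].

## 3 Method

### 3.1 Background: TSR

Let $\mathrm{AR}$ denote all-reduce averaging, and let $G_i$ be the gradient of worker $i$. TSR keeps bases $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ and synchronizes $\mathrm{AR}(U^\top G_iV)$. It normalizes this core using Adam moments, lifts it, and applies weight decay. Every $K$ steps it refreshes the bases by a randomized SVD, which costs $O(r(m+n))$ words.

### 3.2 Problem Formulation

There are $N$ workers. Worker $i$ holds a convex differentiable loss $f_i$ on $\mathbb R^{m\times n}$ and positive semidefinite matrices $H_{L,i}\in\mathbb R^{m\times m}$ and $H_{R,i}\in\mathbb R^{n\times n}$. Write $f,H_L,H_R$ for the averages over workers, and set
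$$
\|W\|_H=\|H_L^{1/2}WH_R^{1/2}\|_F .
$$

**Assumption (Two-sided smoothness).** We have $\kappa_L^{-1}I\preceq H_L\preceq I$ and $\kappa_R^{-1}I\preceq H_R\preceq I$. For all $W,W'$,
$$
f(W')\le f(W)+\langle\nabla f(W),W'-W\rangle+\tfrac L2\|W'-W\|_H^2 .
$$

**Assumption (Low-rank solution).** Some minimizer $W^\star$ has rank at most $r\le\min(m,n)$ and satisfies $\|W^\star\|_H\le R$.

Here $W$ is the change from the initial weights. For a loss $\mathbb E\,\ell(Wa)$ with smooth convex $\ell$, one can take $H_{L,i}=I$ and let $H_{R,i}$ be the local second moment of the inputs, after scaling. If $\nabla^2f$ stays within a constant factor of a fixed Kronecker product, one can use the scaled blocks of $\nabla^2f_i(0)$ that belong to the first column and first row of $W$.

A protocol *succeeds* if a designated worker outputs $W$ with $f(W)-f(W^\star)\le\varepsilon$. Put $\chi=LR^2/\varepsilon\ge1$. All scalar parameters are known, and shared randomness is free.

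For the upper bound we count the all-reduced payload, as in [1]. Words are fixed-point numbers added modulo a power of two. For the lower bound we split the workers into two halves and count only the bits exchanged between them, in the worst case. An all-reduce of $b$ bits can be simulated with $2b$ such bits. The notation $\widetilde\Theta$ hides powers of $\log\mathcal P$, where $\mathcal P=2mnN\chi\kappa_L\kappa_R$.

### 3.3 Whitened Refresh and Core Synchronization

Choose a polynomial $p_L$ of degree $O(\sqrt{\kappa_L}\log 2\kappa_L)$ with $\frac12\le\sqrt\lambda\,p_L(\lambda)\le1$ on $[\kappa_L^{-1},1]$. Choose $p_R$ in the same way. Define
$$
F_L=p_L(H_L),\qquad F_R=p_R(H_R),\qquad \widetilde G=F_L\nabla f(W)F_R .
$$
None of these matrices is formed. Each is applied to a block of $r$ vectors by a sequence of thin all-reduces. Below, $\mathrm{orth}$ returns $r$ orthonormal columns whose span contains the range of its argument.

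**Algorithm 1 (Whitened TSR).** Start at $W=0$. For $t=0,\dots,T-1$:

1. Worker $i$ computes $G_i=\nabla f_i(W)$.
2. Draw a shared standard Gaussian matrix $\Omega\in\mathbb R^{n\times r}$.
3. Set $U=\mathrm{orth}\big((\widetilde G\widetilde G^\top)^q\widetilde G\Omega\big)$ and $V=\mathrm{orth}(\widetilde G^\top U)$.
4. Set $\widehat U=F_LU$ and $\widehat V=F_RV$, and synchronize the core $C=\mathrm{AR}(\widehat U^\top G_i\widehat V)$.
5. With the convention $0/0=0$, update
$$
W\leftarrow W-\frac2{t+2}\Big(12R\,\widehat U\frac{C}{\|C\|_F}\widehat V^\top+W\Big).
$$

### 3.4 Convergence Analysis

**Theorem 1 (Upper bound).** Run Algorithm 1 with suitable $T=O(\chi)$, $q=O(\log\mathcal P)$ and words of $O(\log^2\mathcal P)$ bits. It succeeds with probability at least $0.9$, and its total payload is
$$
O\big(r\chi\,(m\sqrt{\kappa_L}+n\sqrt{\kappa_R})\log^4\mathcal P\big)\ \text{bits}.
$$

The proof, including rounding, is in Appendix A.

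## 4 Main Results

### 4.1 Optimal Communication

**Theorem 2 (Lower bound).** There are absolute constants $c,\chi_0,n_0>0$ with the following property. Let $N\ge2$, $n\ge n_0$ and $\chi\ge\chi_0$.

(a) If $r\kappa_R\le n^{2/5}$, every protocol that succeeds with probability $2/3$ on all quadratic instances exchanges at least $c\,rn\sqrt{\kappa_R}/\log n$ bits.

(b) If $r\chi\le m$ and $r\chi\kappa_R\le n^{2/5}$, every protocol that succeeds with probability $2/3$ on all instances exchanges at least $c\,r\chi n\sqrt{\kappa_R}/\log^5n$ bits.

The proof is in Appendix B. Applying the theorem also to transposed instances gives the full characterization.

**Corollary 3.** Suppose $\chi\ge\chi_0$, $\min(m,n)\ge n_0$ and $r\chi\max(\kappa_L,\kappa_R)\le\min(m,n)^{2/5}$. Then the optimal communication is
$$
\widetilde\Theta\big(r\chi\,(m\sqrt{\kappa_L}+n\sqrt{\kappa_R})\big)\ \text{bits}.
$$

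### 4.2 Two-Sidedness, Refresh Interval, and Momentum

**One side vs. two sides.** Replacing a curvature factor by the identity preserves $L$ and multiplies $R^2$ by at most the condition number of that factor. Dropping the right factor thus gives the larger class with parameters $(\chi\kappa_R,\kappa_L,1)$ in place of $(\chi,\kappa_L,\kappa_R)$. Dropping both gives $(\chi\kappa_L\kappa_R,1,1)$. Table 1 is Corollary 3 applied to these classes and to the original one.

**Refresh interval.** For $m=n$, TSR sends $O(r^2+rn/K)$ words per step on average. Theorem 2 bounds the total from below for every $K$. A longer interval can lower the payload per step, but it cannot take bytes-to-loss below the bound. In part (a), this holds even though every local gradient has rank at most $r$.

**Momentum.** The optimal cost is linear in $1/\varepsilon$. In this regime, acceleration cannot reduce the number of bytes by more than logarithmic factors.

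### 4.3 Idea of the Lower Bound

The two halves hold random subspaces $A,B\subset\mathbb R^n$ of dimension about $(\frac12+\theta)n$, where $\theta\asymp\kappa_R^{-1/2}$. Solving a linear system requires learning a direction in $X=A\cap B$.

We show that, at each time, what the transcript reveals about $X$ is described by a low-dimensional subspace $S$. The projection of any unit vector of $X$ onto $S$ stays within $O(\sqrt\theta)$ of $B$, and its squared length grows in steps of size $O(\theta)$. A constant gain in one direction of $X$ therefore produces about $1/\theta$ orthogonal vectors close to $B$. A dyadic argument adds these counts over all directions. Each such vector costs $\Omega(n)$ bits.

To obtain the factor $\chi$, we hide each nonzero row of $W^\star$ among $\Theta(\chi)$ candidates. A candidate can be tested only after its own linear system has been partly solved.

## 5 Conclusion

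For convex problems with a low-rank solution, two-sided structure turns a product of condition numbers into a sum of their square roots. A whitened form of TSR attains this cost, and no protocol improves on it by more than logarithmic factors.

The characterization concerns worst-case heterogeneous data and exact local gradients. The losses used for Theorem 2(b) have exponentially many pieces. Some restriction on the dimension is necessary, since both factors can be synchronized outright with $m^2+n^2$ words. We have not optimized the exponent $2/5$.

---

**Road Map.** Appendix A proves Theorem 1. Appendix B proves Theorem 2: Parts 1–3 establish the direct-sum theorem, and Parts 4–5 turn it into optimization instances. Auxiliary notation is local to each appendix. Unmarked norms are Euclidean or operator norms.

## A Detailed Convergence Analysis

Rescale so that $L=R=1$. Enlarging them if needed, assume $\kappa_L,\kappa_R\ge2$.

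### A.1 Part 1: Polynomial whitening

A function analytic and bounded by $\Lambda$ inside a Bernstein ellipse of parameter $\varrho$ has a degree-$j$ approximation with error at most $2\Lambda\varrho^{-j}/(\varrho-1)$ [25, Theorem 8.2]. Apply this to $\frac34\lambda^{-1/2}$ on $[1/\kappa,1]$, using the ellipse through $1/(2\kappa)$. Then $\varrho=1+\Omega(\kappa^{-1/2})$ and $\Lambda\le\sqrt{2\kappa}$. An approximation with error $1/4$ gives the polynomials of Section 3.3.

It follows that $\frac14\|\Theta\|_F\le\|F_L\Theta F_R\|_H\le\|\Theta\|_F$. Hence $g(\Theta)=f(F_L\Theta F_R)$ is convex and $1$-smooth in the Frobenius norm. It has a minimizer $\Theta^\star$ of rank at most $r$ with $\|\Theta^\star\|_F\le4$. Its gradient at $\Theta=F_L^{-1}WF_R^{-1}$ is $\widetilde G$.

**Lemma 4.** Let $H$ be an average of locally held symmetric $n\times n$ matrices, with spectrum in an interval $I\subseteq[0,1]$ of length at least $1/2$. Let $p$ have degree $j$ and satisfy $|p|\le\Lambda$ on $I$, where $\Lambda\ge2$. For a common vector $w$ with $\|w\|\le\Lambda$, the workers can compute $p(H)w$ to error $\zeta<1$ using $j$ all-reduces of one vector, with $O(\log(Nnj\Lambda/\zeta))$-bit words.

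*Proof.* Expand $p$ in the Chebyshev polynomials of $I$. The coefficients are at most $2\Lambda$ in absolute value. Run the three-term recurrence, with one all-reduce per step. A rounding error propagates through a Chebyshev polynomial of the second kind, so it grows by a factor at most $j+1$. Because addition is modular, only the averages need to fit in a word. ∎

### A.2 Part 2: The refresh

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\widetilde G$, and put $\|\widetilde G\|_{(r)}^2=\sum_{j\le r}s_j^2$. Let $\Omega_1$ be the $r\times r$ Gaussian block of $\Omega$ in the top right singular directions.

For a suitable $\Lambda=\mathcal P^{O(1)}$, we have $\|\Omega\|,\|\Omega_1^{-1}\|\le\Lambda$ in all iterations with probability at least $0.9$. For the inverse, this holds because each column of $\Omega_1$ is at distance $|N(0,1)|$ from the span of the others. We work on this event. Choose $q$ with $2^{2q+1}\ge4\Lambda^2$, and put $Z=(\widetilde G\widetilde G^\top)^q\widetilde G\Omega$.

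**Lemma 5.** If $\|Z'-Z\|\le\zeta^{2q+1}/(4\Lambda)$ and $U=\mathrm{orth}(Z')$, then
$$
\|U^\top\widetilde G\|_F\ge\tfrac13\|\widetilde G\|_{(r)}-\sqrt r\,\zeta .
$$

*Proof.* Fix $j\le r$ with $s_j\ge\zeta$. Let $a$ be a unit vector supported on the first $j$ coordinates, and put $z=Z'\Omega_1^{-1}a$. The component of $z$ along left singular directions with singular value at least $s_j/2$ has norm at least $\frac34s_j^{2q+1}$. The remaining component has norm at most
$$
\Lambda^2(s_j/2)^{2q+1}+\tfrac14s_j^{2q+1}\le\tfrac12s_j^{2q+1}.
$$
Thus $\|\widetilde G^\top z\|\ge s_j\|z\|/3$ on a $j$-dimensional subspace of the range of $U$. By the Courant–Fischer theorem, the $j$th singular value of $U^\top\widetilde G$ is at least $s_j/3$. Summing squares proves the claim. ∎

### A.3 Part 3: Descent and the bit count

Compute $Z$ to the accuracy of Lemma 5. Compute $\widetilde G^\top U$, $\widehat U$, $\widehat V$ and $C$ to Frobenius error $\zeta$. Suppose inductively that $\|\Theta_t\|_F\le13$, so that $\|\widetilde G\|_F\le17$.

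The columns of $V$ span the computed matrix $\widetilde G^\top U$, so $\|U^\top\widetilde GV\|_F\ge\|U^\top\widetilde G\|_F-2\zeta$. Also $F_L,F_R\succeq I/2$. With $\eta_t=2/(t+2)$, the update therefore has the form $\Theta_{t+1}=(1-\eta_t)\Theta_t-12\eta_t\Delta_t$, where
$$
\|\Delta_t\|_F\le1+O(\zeta),\qquad
\langle\widetilde G,\Delta_t\rangle\ge\tfrac13\|\widetilde G\|_{(r)}-O(\sqrt r\,\zeta).
$$
The first inequality closes the induction for small $\zeta$. Von Neumann's trace inequality gives $\langle\widetilde G,\Theta^\star\rangle\ge-4\|\widetilde G\|_{(r)}$. Hence smoothness and convexity show that $\delta_t=g(\Theta_t)-g(\Theta^\star)$ satisfies
$$
\delta_{t+1}\le(1-\eta_t)\delta_t+O(\eta_t^2)+O(\eta_t\sqrt r\,\zeta).
$$
By induction, $\delta_T=O(1/T+\sqrt r\,\zeta)$. Take $T$ to be a large multiple of $\chi$, and $\zeta$ a small multiple of $1/(\chi\sqrt r)$.

Each iteration makes $O(\log\mathcal P)$ block multiplications by $F_L$, $F_R$, $\nabla f$ or its transpose. Each costs $O(r(m\sqrt{\kappa_L}+n\sqrt{\kappa_R})\log\mathcal P)$ words. All averages, error amplification factors and inverse accuracies are at most $\exp(O(\log^2\mathcal P))$. Lemma 4 now gives Theorem 1. ∎

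## B Detailed Lower-Bound Analysis

Call the two halves Alice and Bob, with the designated worker on Bob's side. Each half contains at least a third of the workers, and all workers in a half receive the same input. We write $P_E$ for the orthogonal projector onto a subspace $E$, and $P_E^\perp=I-P_E$. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in the other parameters.

We use the following standard facts.

- A standard Gaussian $a\times b$ matrix with $a\ge b$ has $\mathbb E s_{\min}\ge\sqrt a-\sqrt b$ and $\mathbb E s_{\max}\le\sqrt a+\sqrt b$. A $1$-Lipschitz function of its entries deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$ [26].
- For such a matrix $\Gamma$ and an independent nonzero vector $w$, the ratio $\|w\|^2/w^\top(\Gamma^\top\Gamma)^{-1}w$ is chi-squared with $a-b+1$ degrees of freedom [27, Theorem 3.2.12].
- On the unit sphere of $\mathbb R^a$, a cap $\{\langle z,w\rangle\ge t\}$ with $\|w\|=1$ and $t\ge0$ has measure at most $e^{-at^2/2}$. For $t=1/2$ it has measure at least $2^{-a}$ [28, Lecture 2].

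### B.1 Part 1: Random subspaces and targets

Fix $0<\theta\le0.01$ and an integer $M\ge1$ with $M/\theta^2\le n^{0.45}$. Put
$$
d=\lceil(\tfrac12+\theta)n\rceil,\qquad p=n-d,\qquad D=d-p\in[2\theta n,3\theta n].
$$
Let $\sigma_E$ be the uniform measure on the unit sphere of $E$, and let $\sigma=\sigma_{\mathbb R^n}$. Let $\mu$ be the uniform measure on $d$-dimensional subspaces, and $\mu_x$ the uniform measure on those containing $x$.

Draw $x\sim\sigma$, and then draw $A,B\sim\mu_x$ independently. Alice receives $A$ and Bob receives $B$. The pair $(A,x)$ has law $\mu(dA)\sigma_A(dx)$. The space $X=A\cap B$ has dimension $D$ almost surely.

Given $(A,B)$, the vector $x$ has law $\sigma_X$. Indeed, resampling $x$ from $\sigma_X$ leaves $(x,A,B)$ in the same $O(n)$-orbit. Both the old and the new law are $O(n)$-invariant, so they coincide.

Let $y_1,\dots,y_M$ be the first $M$ coordinate vectors, and let $Y$ be their span. Put $\bar x_i=P_Xy_i/\|P_Xy_i\|$. Given $(A,B)$, draw independent *targets* $x_i$, each from $\sigma_X$ conditioned on $\langle x_i,\bar x_i\rangle\ge1/2$. Let $\nu_{i,B}$ be the law of $x_i$ given $B$. The cap estimate yields
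$$
\mathrm{Law}(A,B,x_i)\le e^D\,\mathrm{Law}(A,B,x),\qquad \nu_{i,B}\le e^D\sigma_B. \tag{1}
$$

**Lemma 6 (Geometry).** With probability $1-o(1)$, the following hold.

(a) For every unit $y\in Y$, we have $0.9\sqrt{D/n}\le\|P_Xy\|\le1.1\sqrt{D/n}$.

(b) For all $i\le M$ and all $w$,
$$
|\langle y_i-P_Xy_i,w\rangle|\le3\theta^{-1/2}\big(\|P_A^\perp w\|+\|P_B^\perp w\|\big).
$$

(c) $P_A^\perp+P_B^\perp\succeq(\theta^2/18)P_X^\perp$.

*Proof.* (a) The space $X$ is uniformly distributed. So $P_X|_Y$ has the singular values of the first $D$ rows of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, in distribution, where $\Gamma$ is an $n\times M$ Gaussian matrix. Since $M=o(D)$, the singular value bounds apply.

(b) Condition on $(x,B)$. Write $A^\perp$ as the range of a matrix $\Gamma$ with $p$ standard Gaussian columns in $x^\perp$. Then $\|\Gamma\|\le2\sqrt n$ with probability $1-o(1)$. The matrix $\Gamma_1=P_B\Gamma$ is a $(d-1)\times p$ Gaussian matrix on $B\cap x^\perp$, and its range is $B\cap X^\perp$.

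Set $\alpha_i=\Gamma\Gamma_1^+y_i\in A^\perp$. Since $P_B\alpha_i=P_By_i-P_Xy_i$, the vector $\alpha_i'=y_i-P_Xy_i-\alpha_i$ lies in $B^\perp$. The two polar factors of $\Gamma_1$ are independent. By the chi-squared fact, $\|\Gamma_1^+y_i\|^2\le2/D$ except with probability $e^{-\Omega(D)}$. Thus $\|\alpha_i\|\le2\theta^{-1/2}$ and $\|\alpha_i'\|\le3\theta^{-1/2}$ for all $i$.

(c) We have $s_{\min}(\Gamma_1)\ge\theta\sqrt n$ except with probability $e^{-\Omega(\theta^2n)}$. Hence $\|P_A^\perp w\|\ge\theta\|w\|/2$ on $B\cap X^\perp$. For general $w\perp X$, applying this to $P_Bw$ gives $\|w\|\le(3/\theta)(\|P_A^\perp w\|+\|P_B^\perp w\|)$. ∎

Consider a protocol on $(A,B)$ with transcript $\Pi$. Let $\phi_i$ be the density, with respect to $\nu_{i,B}$, of the law of $x_i$ given $(B,\Pi)$. It measures what Bob has learned about the $i$th target. Private coins are allowed, and we condition on any public coins.

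**Proposition 7 (Direct sum).** For every $\delta\in(0,0.01)$ there is $c_\delta\in(0,\delta/3)$ such that the following holds for large $n$. If $\theta\le c_\delta$ and the protocol uses at most $c_\delta Mn/(\theta\log n)$ bits, then
$$
\frac1M\sum_{i=1}^M\Pr\big[\phi_i(x_i)>e^{\delta n}\big]\le0.01 .
$$

### B.2 Part 2: From likelihoods to subspaces

Let $\mathcal N_q$ be a finite family of subspaces of dimension less than $q$ that approximates every such subspace to within $1/n$, in the operator norm of projectors. A volume argument gives $\log|\mathcal N_q|=O(qn\log n)$.

**Lemma 8 (Sampling).** Let $\psi\ge0$ be bounded and let $q<d$. Outside a set of $\mu$-measure $e^{-qD}$, every $A$ satisfies
$$
\min_{S\in\mathcal N_q}\int\psi(z)\,\big(\operatorname{dist}(z,S)-\tfrac1n\big)_+^p\,\sigma_A(dz)\le e^D\int\psi\,d\sigma .
$$

*Proof.* Call the minimum $\mathfrak m(A)$. Draw $A\sim\mu$ and independent $z_1,\dots,z_q\sim\sigma_A$. Put $Z_j=\operatorname{span}(z_1,\dots,z_j)$, with $Z_0=\{0\}$.

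Given $z_1,\dots,z_j$, the space $A$ is uniform among those containing $Z_j$. For $j\ge1$, $\operatorname{dist}(z_{j+1},Z_j)^2$ then has law $\mathrm{Beta}(\frac{d-j}2,\frac j2)$. Under $\sigma$ it would have law $\mathrm{Beta}(\frac{n-j}2,\frac j2)$. By rotational symmetry, the conditional density of $z_{j+1}$ with respect to $\sigma$ is $c_j\operatorname{dist}(z_{j+1},Z_j)^{-p}$. Distances are at most $1$, so $c_j\le1$. This also holds for $j=0$. Therefore
$$
\mathbb E\prod_{j=1}^q\psi(z_j)\operatorname{dist}(z_j,Z_{j-1})^p\le\Big(\int\psi\,d\sigma\Big)^q .
$$
Now condition on $A$ and integrate $z_q,\dots,z_1$ in that order. Each integral is at least $\mathfrak m(A)$. Thus $\mathbb E\,\mathfrak m(A)^q\le(\int\psi\,d\sigma)^q$, and Markov's inequality finishes the proof. ∎

The same beta law gives a bound in the other direction. If $S\subseteq E$, $\dim S=j\le D/\log n$, $\dim E=a$ and $0\le t\le a-j-1$, then
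$$
\int\operatorname{dist}(z,S)^{-t}\sigma_E(dz)\le\frac{\Gamma(\frac12)\Gamma(\frac a2)}{\Gamma(\frac{a-j}2)\Gamma(\frac{j+1}2)}\le n^j\le e^D. \tag{2}
$$

Call a finite-valued variable $\Pi$ *rectangular* if it is generated from $(A,B)$ by a rule of the form $\Pr[\Pi=\pi\mid A,B]=a_\pi(A)b_\pi(B)$, with $a_\pi,b_\pi\in[0,1]$, valid for all pairs of subspaces. Every prefix of a private-coin transcript is rectangular.

Put $\bar a_\pi=\int a_\pi\,d\mu$ and $\bar b_\pi=\int b_\pi\,d\mu$, so that $\sum_\pi\bar a_\pi\bar b_\pi=1$. Outcomes with $\bar a_\pi\bar b_\pi=0$ have probability zero and are discarded. Define
$$
u=\frac1p\log\frac{\int a_\pi\,d\mu_x}{\bar a_\pi},\qquad
v=\frac1p\log\frac{\int b_\pi\,d\mu_x}{\bar b_\pi},\qquad
\rho(S)=-\log\operatorname{dist}(x,S).
$$
The laws of $(\Pi,x)$ and $(\Pi,A,x)$ are, respectively,
$$
\bar a_\pi\bar b_\pi\,e^{p(u+v)}\sigma(dx)\qquad\text{and}\qquad
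\bar b_\pi\,a_\pi(A)\,e^{pv}\mu(dA)\sigma_A(dx). \tag{3}
$$
Set $\eta=6D/p=O(\theta)$.

**Lemma 9.** Let $\Pi$ be rectangular.

(i) If $S=S(\Pi,A)$ has dimension at most $D/\log n$, then $\rho(S)\le\rho(P_AS)\le v+\eta$, except with probability $e^{-4D}$.

(ii) If $q\le D/\log n$ and $\Pi$ has at most $e^{(q-4)D}$ outcomes, there is $S=S(\Pi,A)\in\mathcal N_q$ such that $u\le\rho(S)+\eta$, except with probability $3e^{-4D}$.

Both statements also hold with $(A,u)$ and $(B,v)$ exchanged.

*Proof.* (i) The first inequality holds because $x\in A$. Since $p=d-D$, equations (2) and (3) give $\mathbb E\,e^{p\rho(P_AS)-pv}\le e^D$. Apply Markov's inequality.

(ii) For each $\pi$, apply Lemma 8 to $\psi=e^{p(u+v)}$ and let $S$ attain the minimum. By a union bound, $A$ is exceptional for some $\pi$ with probability at most $e^{-4D}$. By (3),
$$
\mathbb E\Big[e^{pu}\big(\operatorname{dist}(x,S)-\tfrac1n\big)_+^p;\ A\text{ not exceptional}\Big]
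\le e^D\sum_\pi\bar a_\pi\bar b_\pi\int e^{p(u+v)}d\sigma=e^D .
$$
So the variable inside the expectation is at most $e^{5D}$, outside a further event of probability $e^{-4D}$.

Given $(A,B,\Pi)$, the vector $x$ is uniform in $X$. Applying (2) with $E=X$ and $t=D/2$ shows that $\operatorname{dist}(x,S)\ge\operatorname{dist}(x,P_XS)\ge e^{-10}$, except with probability $e^{-4D}$. Outside these three events, $u\le\rho(S)+5D/p+O(1/n)\le\rho(S)+\eta$. ∎

### B.3 Part 3: Proof of Proposition 7

Put $k=\lceil c_\delta M/(\theta\log n)\rceil\le M/\theta$ and $k_1=100k$. Pad the protocol to exactly $\ell=kn$ bits. Let $u_t,v_t$ refer to the prefix $\Pi_t$ of length $t$. Let $S_0=\{0\}$, and for $t\ge1$ let $S_t=S_t(\Pi_t,A)$ be given by Lemma 9(ii) with $q=\lceil k/\theta\rceil+4$.

The pair $(\Pi_t,S_t)$ is also rectangular, because Alice could announce $S_t$. Lemma 9(ii) applies to it with some $q'=O(q\log n/\theta)$. The assumption $M/\theta^2\le n^{0.45}$ gives
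$$
q'+(k_1+2)q=O(\theta n^{0.9}\log n)\le D/\log n ,
$$
so all subspaces below meet the dimension condition of Lemma 9.

**Step 1: Inequalities for a random vector of $X$.** Call $\Sigma$ *admissible at $t$* if it is a sum of at most $k_1+2$ of the spaces $S_{t'}$ with $t'\le\min(t+1,\ell)$, and one of the summands is $S_t$. Apply Lemma 9 to all prefixes, all pairs $(\Pi_t,S_t)$ and all admissible choices of indices. There are $e^{O(k\log n)}=e^{o(D)}$ applications. The following conclusions therefore hold together, except with probability $e^{-3D}$.

Bob's versions of (i) and (ii) give $v_t\le u_t+2\eta$. Each bit leaves one of $u,v$ unchanged, so also $v_{t+1}\le u_t+2\eta$. Alice's versions then give, for every $\Sigma$ admissible at $t$,
$$
\rho(\Sigma)\le u_t+3\eta\le\rho(S_t)+4\eta .
$$

Let $u_t'$ be the value of $u$ for $(\Pi_t,S_t)$. The value of $v$ for this pair is still $v_t$, so Alice's versions give $u_t'\le v_t+2\eta$. Bob's version of (i) now yields
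$$
\rho(P_BS_t)\le u_t'+\eta\le\rho(S_t)+6\eta .
$$

Since $S_t\subseteq\Sigma$ and $x\in B$, Pythagoras' theorem gives
$$
\|(P_\Sigma-P_{S_t})x\|^2=e^{-2\rho(S_t)}-e^{-2\rho(\Sigma)},\qquad
\|P_B^\perp P_{S_t}x\|^2\le e^{-2\rho(S_t)}-e^{-2\rho(P_BS_t)} .
$$
Both quantities are therefore at most $12\eta$.

**Step 2: Inequalities for every vector of $X$.** By Markov's inequality, with probability $1-e^{-D}$ over $(A,B,\Pi)$, the vectors $x$ that violate Step 1 have $\sigma_X$-measure at most $e^{-2D}$. Every cap $\{\langle x,w\rangle\ge1/2\}$ in $X$ then contains a good vector. Take $w$ to be a top right singular vector of the relevant map. With $\gamma^2=48\eta$, we obtain
$$
\|(P_\Sigma-P_{S_t})P_X\|\le\gamma,\qquad \|P_B^\perp P_{S_t}P_X\|\le\gamma \tag{4}
$$
for all $t$ and all $\Sigma$ admissible at $t$.

**Step 3: Few known directions are close to $B$.** We claim that, with probability $1-o(1)$, no admissible $\Sigma$ contains $k_1+1$ orthonormal vectors within distance $0.1$ of $B$.

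Condition on $(x,A)$. Write $B^\perp$ as the range of a matrix $\Gamma$ with $p$ Gaussian columns in $x^\perp$. Fix a possible transcript and a choice of indices. This fixes $\Sigma$ independently of $\Gamma$, and we may assume $\dim\Sigma>k_1$. Let $Z$ be the minimum of $\|\Gamma^\top P_\Xi\|_F$ over $k_1$-dimensional subspaces $\Xi\subseteq\Sigma\cap x^\perp$. It is $1$-Lipschitz in $\Gamma$, and
$$
\mathbb EZ\ge\sqrt{k_1}\big(\sqrt p-\sqrt{\dim\Sigma}\big)\ge0.6\sqrt{k_1n}.
$$
Thus $\Pr[Z\le0.3\sqrt{k_1n}]\le e^{-4kn}$. There are at most $e^{2kn}$ choices of transcript and indices, so with probability $1-o(1)$ this happens for none of them, and also $\|\Gamma\|\le2\sqrt n$. The vectors excluded by the claim would give $Z\le0.2\sqrt{(k_1+1)n}$, a contradiction.

**Step 4: Checkpoints.** Work on the events of Steps 2 and 3. Set $t_0=0$ and $\Sigma_0=\{0\}$. Let $t_j$ be the first $t>t_{j-1}$ with
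$$
\|(P_{\Sigma_{j-1}+S_t}-P_{\Sigma_{j-1}})P_X\|\ge40\gamma ,
$$
or $\ell$ if there is none. Put $\Sigma_j=\Sigma_{j-1}+S_{t_j}$ and $\Phi_j=P_{\Sigma_j}P_X$. Stop at the first index $J$ with $t_J=\ell$ or $J=k_1+1$.

By (4), $\|P_B^\perp\Phi_j\|\le2\gamma$. Let $j<j'$, and take a left singular vector of $\Phi_{j'}-\Phi_j$ with singular value at least $40\gamma$. It lies in $\Sigma_{j'}\cap\Sigma_j^\perp$, within distance $4\gamma/(40\gamma)=0.1$ of $B$. Vectors from disjoint index intervals are orthogonal. Step 3 therefore gives:

> **(★)** Over any family of disjoint intervals $(j,j']$, the matrices $\Phi_{j'}-\Phi_j$ have at most $k_1$ singular values of size at least $40\gamma$ in total.

In particular, the construction ends with $t_J=\ell$.

Each increment is also bounded above. Put $\Sigma'=\Sigma_{j-1}+S_{t_j-1}$ and $\Sigma''=\Sigma'+S_{t_j}$. Minimality of $t_j$ gives $\|(P_{\Sigma'}-P_{\Sigma_{j-1}})P_X\|\le40\gamma$. The space $\Sigma''$ is admissible at $t_j-1$, and $S_{t_j-1}\subseteq\Sigma'\subseteq\Sigma''$. So (4) gives $\|(P_{\Sigma''}-P_{\Sigma'})P_X\|\le\gamma$. Since $\Sigma_j\subseteq\Sigma''$,
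$$
\|\Phi_j-\Phi_{j-1}\|\le41\gamma. \tag{5}
$$

**Step 5: Summing over directions.** For an interval $I=(j,j']$, put
$$
Q(I)=(\Phi_{j'}-\Phi_j)^\top(\Phi_{j'}-\Phi_j)=P_X(P_{\Sigma_{j'}}-P_{\Sigma_j})P_X .
$$
This is additive over adjacent intervals. Let $\lambda=2(40\gamma)^2=O(\theta)$ and $\Psi(Q)=\operatorname{tr}(Q-\lambda)_+$. Let $\#(Q)$ count the eigenvalues of $Q$ above $\lambda/2$. From
$$
Q_1+Q_2-\lambda\preceq(Q_1-\lambda/2)_++(Q_2-\lambda/2)_+
$$
we obtain
$$
\Psi(Q_1+Q_2)\le\Psi(Q_1)+\Psi(Q_2)+\tfrac\lambda2\big(\#(Q_1)+\#(Q_2)\big).
$$
Apply this along a balanced binary partition of $(0,J]$. By (5), $\Psi$ vanishes on the leaves. By (★), each level contributes at most $\lambda k_1/2$. Hence $Q=P_XP_{\Sigma_J}P_X$ satisfies
$$
\Psi(Q)=O(\theta k\log2k). \tag{6}
$$

**Step 6: The targets.** Lemma 6(a) gives $\|\sum_i\bar x_i\bar x_i^\top\|\le2$. Since $S_\ell\subseteq\Sigma_J$, equation (6) implies
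$$
\frac1M\sum_i\|P_{S_\ell}\bar x_i\|^2\le\lambda+\frac{2\Psi(Q)}M=O(c_\delta).
$$
For the last bound, use $\theta\le c_\delta$ if $k=1$, and $k\le2c_\delta M/(\theta\log n)$ otherwise.

Given $(A,B,\Pi)$, the component of $x_i$ orthogonal to $\bar x_i$ has a uniform direction in $X\cap\bar x_i^\perp$. So the conditional mean of $\|P_{S_\ell}x_i\|^2$ is at most $\|P_{S_\ell}\bar x_i\|^2+q/(D-1)$. By (1), the inequality $u_\ell\le\rho(S_\ell)+\eta$ holds at $x=x_i$ with probability $1-o(1)$. Markov's inequality now shows that, for uniformly random $i$, we have $u_\ell(x_i)=O(c_\delta)$ with probability at least $0.995-o(1)$.

Finally, let $\omega(\pi,B,z)$ be the density of $(\Pi,B,x_i)$ with respect to $\mu(dB)\sigma_B(dz)$. Denote its marginal densities by $\omega(\pi,B)$ and $\omega(B,z)$. By (1) and (3),
$$
\phi_i(z)=\frac{\omega(\pi,B,z)}{\omega(\pi,B)\,\omega(B,z)},\qquad
\omega(\pi,B,z)\le e^D\bar a_\pi b_\pi(B)e^{pu_\ell(z)} .
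$$
Each of the events $\omega(\Pi,B)<e^{-D}\bar a_\Pi b_\Pi(B)$ and $\omega(B,x_i)<e^{-D}$ has probability at most $e^{-D}$. Thus, with probability at least $0.99$,
$$
\log\phi_i(x_i)\le pu_\ell(x_i)+3D=O(c_\delta n).
$$
The implied constant is absolute, so a small enough $c_\delta$ proves the proposition. ∎

### B.4 Part 4: Quadratic losses and Theorem 2(a)

Fix a small absolute constant $\delta\le10^{-3}$, chosen below, and set $\theta=\min(c_\delta,\kappa_R^{-1/2})$. The hypotheses of Theorem 2 will ensure $M/\theta^2\le n^{0.45}$ for large $n$. All our losses depend only on the first $M$ rows $W_1,\dots,W_M$, and we ignore the other rows.

In both constructions, each side has a matrix $E$ with $\theta^2I/3\preceq E\preceq I$, and its loss is $1$-smooth in the norm $\|WE^{1/2}\|_F$. Its local factors are
$$
H_{L,\mathrm{loc}}=I,\qquad H_{R,\mathrm{loc}}=\kappa_R^{-1}I+(1-\kappa_R^{-1})E .
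$$
These satisfy the smoothness assumption with $L=1$, and $E\preceq H_{R,\mathrm{loc}}\preceq O_\delta(1)E$. Rescaling gives any prescribed $L$ and $R$. Our random instances are valid with probability $1-o(1)$. We extend the protocol arbitrarily to other inputs, keeping its length.

**Step 1: The instance.** Take $M=r$. Let $E_A=(\theta^2I+P_A^\perp)/2$ and $E_B=(\theta^2I+P_B^\perp)/2$. A side with matrix $E$ has the loss
$$
\sum_{i\le r}\Big(\tfrac12W_i^\top EW_i-\langle y_i,W_i\rangle\Big).
$$
Let $\bar E$ be the average over workers. The minimizer has rows $w_i=\bar E^{-1}y_i$, so its rank is at most $r$.

**Step 2: Solutions are correlated with targets.** Lemma 6(a,b) gives $|\langle y_i,w\rangle|=O(\theta^{-1/2})(w^\top\bar Ew)^{1/2}$ for all $w$. Taking $w=w_i$ yields $w_i^\top\bar Ew_i=O(1/\theta)$. We may therefore take $R^2=O_\delta(r/\theta)$. Moreover, $\bar E\succeq\theta^2I/2$, with equality on $X$. Hence
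$$
\|w_i\|=O(\theta^{-3/2}),\qquad \langle w_i,\bar x_i\rangle=2\theta^{-2}\|P_Xy_i\|\ge2\theta^{-3/2}.
$$

A successful output $\widehat W$ satisfies $\sum_i\|\widehat W_i-w_i\|^2\le4\varepsilon/\theta^2=O_\delta(r\theta^{-3}/\chi)$. For $\chi\ge\chi_0$, at least half of its rows are within $\theta^{-3/2}$ of $w_i$. These rows have cosine at least $c_1$ with $\bar x_i$, for an absolute constant $c_1>0$ that does not depend on $\delta$. By symmetry of the cap, each then has cosine at least $c_1/2$ with $x_i$, with conditional probability at least $1/2$. For uniformly random $i$, this last event has probability at least $1/6-o(1)$.

**Step 3: Contradiction.** Fix the protocol's coins, and suppose that it meets the bit bound of Proposition 7. Bob's output is a function of $(B,\Pi)$. By Proposition 7, equation (1) and the cap estimate, the same event has probability at most
$$
0.01+e^{\delta n+D-c_1^2d/8}.
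$$
For $\delta\le c_1^2/100$ this is $0.01+o(1)$, for every value of the coins. This contradicts Step 2. Since $1/\theta\ge\sqrt{\kappa_R}$, part (a) follows. ∎

### B.5 Part 5: Hidden rows and Theorem 2(b)

Let $h=\lfloor\chi/C\rfloor$, where $C$ is a large absolute constant. If $h<\log^4n$, part (b) follows from part (a). Assume otherwise. Put $M=rh\le m$, and split the $M$ rows into $r$ groups of size $h$.

For each row $i$, Bob receives a *table* of $\lceil e^{3\delta n}\rceil$ independent samples from $\nu_{i,B}$. To *plant* row $i$ means to replace a uniformly chosen entry by $x_i$. Bob can generate an unplanted table with private coins.

**Lemma 10.** Consider a protocol of at most $n^2$ bits in which Alice holds $A$ and Bob holds $B$ and the $i$th table. Planting that table changes the law of the transcript by at most $\Pr[\phi_i(x_i)>e^{\delta n}]+o(1)$ in total variation. The probability refers to the unplanted experiment.

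*Proof.* Condition on any public coins. Bob's input has the same law in both experiments. By rectangularity,
$$
\phi_i(z)=\frac{\mathbb E[a_\pi(A)\mid B,x_i=z]}{\mathbb E[a_\pi(A)\mid B]} .
$$
Given Bob's input, the planted-to-unplanted likelihood ratio of $\pi$ is therefore the average of $\phi_i$ over the table.

Put $\phi'=\phi_i\mathbf 1\{\phi_i\le e^{\delta n}\}$. Apply Hoeffding's inequality given $B$, and take a union bound over transcripts. With probability $1-o(1)$, the table average is at least $\int\phi'\,d\nu_{i,B}-1/n$ for every $\pi$. The total variation distance is thus at most $\mathbb E[1-\int\phi'\,d\nu_{i,B}]+o(1)$. This equals the stated bound. ∎

**Step 1: The instance.** Choose a set $I$ containing one uniformly random row from each group, and plant those rows. Let $W^\circ$ have rows $x_i$ for $i\in I$ and zero rows elsewhere. Its rank is at most $r$.

Partition $\mathbb R^n$ by a publicly and uniformly shifted grid of mesh $n^{-3}$. Its cells have diameter $\zeta=n^{-5/2}$. Bob replaces each table entry by its closed cell. He keeps a cell in row $i$ only if its center has $i$th coordinate at least $0.44\sqrt{D/n}$.

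For each group, take the convex hull of all $h\times n$ matrices that have one row in a kept cell of that row and all other rows zero. Let $\mathcal K$ be the product of these hulls. Put $\|W\|_\theta^2=\theta^2\|W\|_F^2+\theta\|WP_Y\|_F^2$, and define
$$
f_A(W)=\tfrac14\|WP_A^\perp\|_F^2,\qquad
f_B(W)=\tfrac16\Big(\|WP_B^\perp\|_F^2+\min_{W'\in\mathcal K}\|W-W'\|_\theta^2\Big).
$$
Half the squared distance to a closed convex set in a Hilbert norm is convex and $1$-smooth in that norm. So we may take $E_A$ as before and $E_B=(P_B^\perp+\theta P_Y+\theta^2I)/3$.

On the event of Lemma 6, $\langle x_i,y_i\rangle\ge0.45\sqrt{D/n}$, so all planted cells are kept. Then $f(W^\circ)=0$, and $W^\circ$ is a minimizer. Also $\|P_Yx_i\|^2=O(\theta)$, so we may take $R^2=O(r\theta^2)$.

**Step 2: A successful output identifies the planted rows.** By (1), an unplanted entry $z$ of row $i$ has $\langle z,\bar x_i\rangle>1/4$ with probability at most $e^{D-n/64}$. With probability $1-o(1)$, this happens for no unplanted entry. Work on this event and that of Lemma 6.

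Put $z_i=y_i-P_Xy_i$. Every point $w$ of a kept unplanted cell in row $i$ satisfies
$$
\langle z_i,w\rangle\ge(0.44-1.1/4)\sqrt{D/n}-2\zeta\ge\sqrt\theta/5 .
$$
Every point of a planted cell satisfies $\langle z_i,w\rangle\ge-\zeta$.

Let $\widehat W$ be a successful output, and let $W'\in\mathcal K$ be nearest to it in $\|\cdot\|_\theta$. Express each group of $W'$ as a convex combination. Let $\beta_i$ be the weight on unplanted cells of row $i$. Lemma 6(a,b) gives
$$
\frac{\sqrt\theta}5\beta_i-\zeta\le\langle z_i,W_i'\rangle
\le O(\theta^{-1/2})\Big(\|P_A^\perp\widehat W_i\|+\|P_B^\perp\widehat W_i\|+\|\widehat W_i-W_i'\|_\theta\Big).
$$
Squaring and summing, $\theta^2\sum_i\beta_i^2=O(\varepsilon+M\zeta^2)$.

Within a group, $W'$ is at distance at most $\zeta+3\sum\beta_i$ from $W^\circ$, where the sum is over that group. By the Cauchy–Schwarz inequality,
$$
\|\widehat W-W^\circ\|_F^2=O\big(h\theta^{-2}(\varepsilon+M\zeta^2)\big)=O(rh/\chi)+o(1)\le r/200
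$$
when $C$ is large enough.

Bob guesses the row of largest norm in each group and appends his guesses to the transcript. A wrong guess contributes at least $1/2$ to the squared distance above, so at most $1\%$ of the guesses are wrong. Consequently, his guess for a uniformly random group is correct with probability at least $0.65$.

**Step 3: Planting can be simulated.** Fix $I$. Starting from $(A,B)$ alone, the parties can produce the planted cells with $O(rn\theta^{-1}\log^2n)$ bits, up to total variation $o(1)$.

To see this, apply Lemma 4 to $(P_A^\perp+P_B^\perp)/2$. By Lemma 6(c), its spectrum lies in $\{0\}\cup[\theta^2/36,1]$. A shifted Chebyshev polynomial of degree $O(\theta^{-1}\log n)$, normalized to equal $1$ at zero, computes $P_Xw$ to error $n^{-10}$ for any public unit vector $w$.

A target can be sampled as $t\bar x_i+\sqrt{1-t^2}\,\bar w$. Here $t$ is public and has a fixed law. The vector $\bar w$ is the normalized component of $P_Xw$ orthogonal to $\bar x_i$, for a public uniform unit vector $w$. With probability $1-o(1)$, all normalizing constants are at least $1/n$. So each of the $r$ targets is obtained to error $O(n^{-8})$. By the random grid shift, all approximations lie in the correct cells with probability $1-o(1)$.

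**Step 4: Contradiction.** Suppose that the given protocol uses at most $c_\delta Mn/(2\theta\log n)$ bits. Precede it by the simulation of Step 3 and append Bob's guesses. Since $h\ge\log^4n$, the combined protocol meets the bit bound of Proposition 7.

Let $\mathsf P_I$ be the law of Bob's guesses when the rows in $I$ are planted. Proposition 7 and Lemma 10, applied to the combined protocol, show for every fixed $I$ with one row per group that
$$
\operatorname*{avg}_{i\notin I}\ \mathrm{TV}\big(\mathsf P_I,\mathsf P_{I\cup\{i\}}\big)\le0.03 .
$$

Choose $I$ and $i\notin I$ uniformly. Let $I'$ be obtained by replacing the planted row in the group of $i$ by $i$. The pair $(I,I')$ is exchangeable, and $I\cup I'=I\cup\{i\}$. The triangle inequality through $\mathsf P_{I\cup I'}$ gives $\mathbb E\,\mathrm{TV}(\mathsf P_I,\mathsf P_{I'})\le0.06$.

The correct guesses for this group differ under $I$ and $I'$. So Bob's guess for a uniformly random group is correct with probability at most $(1+0.06)/2=0.53$. This contradicts Step 2.

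The protocol therefore uses $\Omega(Mn/(\theta\log n))=\Omega(r\chi n\sqrt{\kappa_R}/\log n)$ bits, which proves Theorem 2(b). ∎
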